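# Cost of Study in Dual Control of Stable Linear Dynamic Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

This paper estimates what it costs to learn the constant parameters of a stable, partially observed linear Gaussian system while controlling it. The dimensions are fixed, and the noise and the control penalty are nondegenerate. Subject to uniform bounds, the parameter set and the time-varying quadratic weights are arbitrary, as are the horizon and the reference trajectory. The minimax loss at high confidence is bounded on both sides by one function, which compares two models at a time. The bounds differ by logarithmic terms, a constant factor in the confidence exponent, and a start-up term. One probing burst of fixed length, followed by averaging over the surviving models, attains the upper bound. The result is applied to interception and soft landing on a distant target. For polylogarithmic horizons and under local nondegeneracy conditions, the growth exponent of the excess cost is an explicit function of two poles of the plant. It takes every value in $[0,1]$.

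A controller that does not know its plant must study it as well as steer it [2]. Yatsenko [1] simulated approximate dual controllers on the interception and soft-landing problems of Tse and Bar-Shalom [3], and ended with two questions. What separates "simple" control problems from "complex" ones, in which deliberate study pays? And how large should the probe controls be? In [1] their amplitude was tuned by experiment.

The purpose of this paper is to answer both questions for a stable Linear Dynamic System (LDS) with reducible Parametric Uncertainty (PU), that is, with unknown constant parameters. The answer is the function $\Omega$ of Definition 3. Up to the gaps stated above, it gives both the unavoidable loss and the probe energy (Theorems 1 and 2). For a target at distance $\rho$ it yields, under the conditions of Theorem 3, the exponent
$$\gamma=\frac{2(1-\alpha)}{2-\alpha},\qquad \alpha=\frac{\log a}{\log b}$$
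of growth in $\rho$. Here $a$ is the modulus of the slowest pole, and $b$ is the modulus of the fastest mode needed to identify the parameters from the approach trajectory.

Existing rate results mainly concern time-invariant regulation over a long horizon $N$, where the excess cost may be of order $\log N$ [4] or $\sqrt N$ [5]. Ziemann and Sandberg [6] observed that information beyond that of the optimal trajectory must be paid for by excess cost. Our lower bound uses this idea. The closest work is that of Liu [7, 8]. In [8] the minimax rates of stationary LQG control on fixed parameter sets are classified by a rational exponent, which compares information with differences of optimal laws. Those results do not address time-varying tasks or terminal control, where the exponent turns out to be irrational in general. Exploration concentrated at the start of a finite horizon is studied in [9].

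The approach keeps one idea of [1]: information is predicted along the nominal trajectory. It is predicted for each pair of models, however, and not summed into a single entropy. Other borrowed tools are two-point moduli from statistics [10], control in terms of the zero-input output (see [11]), averaging of model-conditional controls [12], and a counting argument of the halving type [13].

We first give the definitions and the informational estimates. The general control problem follows, and then the terminal problem with two examples.

## Definitions

### *Linear Dynamic Systems*

For $0\le k<N$ let
$$x(k+1)=Fx(k)+Gu(k)+w(k),\qquad z(k)=Hx(k)+v(k),\tag{1}$$
where $x\in\mathbb R^d$, $u\in\mathbb R^m$, $z\in\mathbb R^l$. The vectors $x(0),w(k),v(k)$ are independent, centered and Gaussian, with covariances $X,Q,R$. A controller chooses $u(k)$ as a measurable function of $z(0),\dots,z(k)$ and an independent random seed. With $\tilde x(k)=(x(k),u(k))$ and $u(N)=0$, the cost is
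$$J=\sum_{k=0}^{N}(\tilde x(k)-r(k))^TA(k)(\tilde x(k)-r(k)),\qquad A(k)\succeq0 .\tag{2}$$
The weights $A(k)$ and the reference $r(k)$ are known.

A letter without a time argument denotes the stacked sequence. Its Euclidean norm is $|\cdot|$, and $|\cdot|_k$ is the norm of the blocks $0,\dots,k$. A matrix is *causal* if it is block lower triangular.

### *Model of PU*

The model $\theta=(F,G,H,X,Q,R)$ belongs to an arbitrary known set $\Theta$. Under $\theta$,
$$z=P_\theta u+y,\qquad y\sim N(0,\Sigma_\theta).$$
Here $P_\theta$ is strictly causal with blocks $HF^jG$, and $y$ is the output for zero input. We assume that for some $\kappa\ge1$ and $q<1$, and all $\theta\in\Theta$:

- **(A1)** $\|F^k\|\le\kappa q^k$, and $G,H,X,Q,R,A(k)$ have norm at most $\kappa$.
- **(A2)** $\Sigma_\theta\succeq I/\kappa$.
- **(A3)** $J\ge|u|^2/\kappa$ for every $u$ when $x(0)$, the noises and $r$ vanish.

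Condition (A2) holds if $R\succeq I/\kappa$. For a larger $\kappa$, it also holds if $H=I$ and $X,Q\succeq I/\kappa$. Condition (A3) holds if the controls have separate weights at least $I/\kappa$.

The constants $c,C>0$ depend only on $\kappa,q,d,m,l$, and $\asymp$ means equality up to such factors. By (A1), $\|P_\theta\|,\|\Sigma_\theta\|\le C$, and both matrices are $C$-Lipschitz in $\theta$.

Write $\Sigma_\theta=U_\theta^{-1}V_\theta U_\theta^{-T}$, with $U_\theta$ causal with identity diagonal blocks and $V_\theta$ block diagonal. By (A2), $cI\preceq V_\theta\preceq CI$ and $\|U_\theta^{\pm1}\|\le C$. Under $\theta$ and any controller, $z(k)$ is conditionally Gaussian given the past. Its covariance is $V_\theta(k)$, and its mean $\hat z_\theta(k)$ is given by
$$z-\hat z_\theta=U_\theta(z-P_\theta u).$$

*Definition 1.* The *excess cost* $\mathcal E_\theta$ of a controller is $\mathbb E_\theta J$ minus the optimal expected cost for known $\theta$. The minimax excess cost is $\mathcal R=\inf\sup_{\theta\in\Theta}\mathcal E_\theta$, with the infimum over all controllers.

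**Lemma 1.** *There is a causal matrix $K_\theta$ with $\|K_\theta\|\le C$ such that the optimal law for known $\theta$ is $u=u_\theta$, where*
$$u_\theta=\bar u_\theta+K_\theta(z-P_\theta u).\tag{3}$$
*Here $\bar u_\theta$ is the optimal control of the noise-free problem, and $|\bar u_\theta|\le C|r|$. Every controller satisfies $\mathcal E_\theta\asymp\mathbb E_\theta|u-u_\theta|^2$.*

*Proof.* The Riccati recursion gives
$$\mathbb E J=\mathrm{const}+\mathbb E\sum_k|T(k)^{1/2}(u(k)-\Gamma(k)x(k)-f(k))|^2 .$$
The Riccati matrices are bounded by the cost of zero control, and $T(k)\succeq I/\kappa$ by (A3). Hence $T(k)^{\pm1}$ and $\Gamma(k)$ are bounded.

Write $x=x^0+Zu$, where $x^0$ is the state for zero input. The Hessian of $J$ in $u$ is proportional to $(I-\Gamma Z)^TT(I-\Gamma Z)$. By (A3), the causal matrix $I-\Gamma Z$ therefore has a bounded inverse.

Given the seed, $z(0),\dots,z(k)$ and $y(0),\dots,y(k)$ determine each other. So we may replace $x^0(k)$ by $\hat x(k)=\mathbb E[x^0(k)\mid y(0),\dots,y(k)]$, changing only the constant. The optimum is $(I-\Gamma Z)^{-1}(\Gamma\hat x+f)$, and
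$$\mathcal E_\theta=\mathbb E|T^{1/2}(I-\Gamma Z)(u-u_\theta)|^2 .$$

It remains to bound the map $y\mapsto\hat x$. With $e=U_\theta y$,
$$\hat x(k)=\sum_{j\le k}F^{k-j}\operatorname{cov}(x^0(j),e(j))V_\theta(j)^{-1}e(j),$$
which is a bounded map by (A1). Finally, $|\bar u_\theta|\le C|r|$ follows from (A3) by comparison with zero control. ∎

Formula (3) can be evaluated on any data, so $u_\theta(k)$ is the control *recommended* by model $\theta$. When $\theta$ is the true model, $u_\theta=\bar u_\theta+K_\theta y$ whatever the controller does. We call $\mathcal L_\theta=|u-u_\theta|^2$ the *loss*.

### *Characteristics of a Pair of Models*

*Definition 2.* Let the plant $\theta$ be run under its own optimal law, and let $\theta'$ be another model.

- The *disagreement* is $L_k=\mathbb E|u_{\theta'}-u_\theta|_k^2$.
- The *passive information* $I_k$ is the Kullback–Leibler divergence of the law of $z(0),\dots,z(k)$ under $\theta$ from its law under $\theta'$, with this same controller.
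- The *probing sensitivity* is $D=\sum_{j<2d}\|HF^jG-H'F'^jG'\|_F^2$.

*Definition 3.* For $h\ge1$ the *cost of study* is
$$\Omega(h)=\sup\big\{\min(L_k,\;h/D):\ \theta,\theta'\in\Theta,\ 0\le k<N,\ I_k\le h\big\},\tag{4}$$
where $h/0=\infty$.

If passive information has not separated two models by time $k$, a controller can either suffer their disagreement or buy $h$ units of information at the price $h/D$. Formula (4) takes the cheaper option for the worst pair. It involves only known-parameter LQG calculations.

## Informational Prediction for LDS with Reducible PU

### *Information from a Probe*

Put $k_0=2dm$, and assume $N>k_0$. The *probe of amplitude $\sigma$* applies an impulse of size $\sigma$ to input $i+1$ at time $2di$, for $0\le i<m$. It is zero at the other times before $k_0$.

**Lemma 2.** *We have $\|P_\theta-P_{\theta'}\|^2\le CD$. If $u$ begins with the probe, then $|(P_\theta-P_{\theta'})u|_{k_0}^2\ge c\sigma^2D$.*

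*Proof.* The matrices $M_j=HF^jG-H'F'^jG'$ are the Markov parameters of a system of order $2d$. Its characteristic polynomial has all its roots in $|\zeta|\le q$. By the Cayley–Hamilton theorem, $M_j=\sum_{i<2d}c_{ji}M_i$, where the $c_{ji}$ are the coefficients of $\zeta^j$ modulo that polynomial. Cauchy's formula on the circle of radius $q_1=(1+q)/2$ gives $|c_{ji}|\le Cq_1^j$. This proves the first claim, and proves it for each column separately.

At times $2di+1,\dots,2di+2d$, the response consists of column $i+1$ of $\sigma M_0,\dots,\sigma M_{2d-1}$ plus the tails of the earlier impulses. These tails are bounded in terms of the first $2d$ Markov parameters of the earlier columns. Induction on $i$ gives the second claim. ∎

### *Departure from the Optimal Trajectory*

Let $\theta$ be the true model, take any controller, and put $\eta=u-u_\theta$. Mark quantities belonging to $\theta'$ by primes. Substituting $u=\bar u+Ky+\eta$ gives
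$$\hat z_\theta-\hat z_{\theta'}=\varphi(y)+U'(P-P')\eta,\qquad u_{\theta'}-u_\theta=\chi(y)+K'(P-P')\eta,\tag{5}$$
where
$$\begin{aligned}\varphi(y)&=(U'-U)y+U'(P-P')(\bar u+Ky),\\ \chi(y)&=\bar u'-\bar u+(K'-K)y+K'(P-P')(\bar u+Ky).\end{aligned}\tag{6}$$
The maps $\varphi$ and $\chi$ are affine and $C$-Lipschitz, and they do not depend on the controller. By Lemma 2 and strict causality,
$$\text{both }\eta\text{-terms in (5) have }|\cdot|_k\text{-norm at most }C\sqrt D\,|\eta|_{k-1}.\tag{7}$$

Put
$$\omega_k=\sum_{j\le k}\|V(j)-V'(j)\|_F^2,\qquad \Psi_k=|\hat z_\theta-\hat z_{\theta'}|_k^2+\omega_k .$$
Consider Gaussian laws on $\mathbb R^l$ with covariances between $cI$ and $CI$. Their Kullback–Leibler divergence and their Bhattacharyya distance $-\log\int\sqrt{pp'}$ are both comparable to the squared difference of the means plus that of the covariances. By the chain rule, the divergence of the data up to time $k$ is therefore $\asymp\mathbb E_\theta\Psi_k$ for every controller. Taking $\eta=0$ gives
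$$I_k\asymp\mathbb E|\varphi(y)|_k^2+\omega_k,\qquad L_k=\mathbb E|\chi(y)|_k^2 .\tag{8}$$

## Optimal Stochastic Control for LDS with Reducible PU

### *Unavoidable Loss*

**Theorem 1.** *Assume (A1)–(A3). Let $h\ge1$ and $I_k(\theta,\theta')\le h$, and put $s=c\min(L_k,h/D)$. Every controller satisfies at least one of*
$$\mathbb P_\theta(\mathcal L_\theta>s)\ge\tfrac1{24},\qquad \mathbb P_{\theta'}(\mathcal L_{\theta'}\ge L_k/8)\ge e^{-Ch}.$$

*Proof.* Suppose the first inequality fails. Modify the controller as follows. As soon as its next control would make $|u-u_\theta|^2$ exceed $s$, it switches permanently to $u=u_\theta$. The modified controller always has $|\eta|^2\le s$.

Let $\mathcal B$ be the event that no switch occurs up to time $k$ and that $|u-u_{\theta'}|_k^2\ge L_k/8$. It is determined by the seed and $z(0),\dots,z(k)$. On $\mathcal B$ the two controllers agree up to time $k$.

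Since $\chi(y)$ is Gaussian, $\mathbb E|\chi|_k^4\le3L_k^2$. By the Paley–Zygmund inequality, $|\chi|_k^2\ge L_k/2$ with probability at least $1/12$. On that event, (5), (7) and $D\le C$ give
$$|u-u_{\theta'}|_k\ge\sqrt{L_k/2}-C\sqrt s\ge\sqrt{L_k/8},$$
provided the constant in $s$ is small. A switch has probability less than $1/24$. Hence $\mathbb P_\theta(\mathcal B)\ge1/24$.

For the modified controller, (5), (7) and (8) bound the divergence of the data up to time $k$ by $C(I_k+Ds)\le Ch$. The data-processing inequality gives
$$\mathbb P_\theta(\mathcal B)\log\frac1{\mathbb P_{\theta'}(\mathcal B)}\le Ch+\log2,$$
and the second inequality follows. ∎

### *Control with a Single Probe*

Put
$$\nu=3+N+|r|,\qquad \ell=\log\nu,\qquad W=\sup_\theta|\bar u_\theta|_{k_0-1}^2 .$$
The start-up term $W$ is the nominal control energy in the first $k_0$ steps. Fix $g\ge\ell$ and set
$$h=C_1g,\qquad \sigma^2=C_2\big[g(\Omega(h)+g)+W\big].\tag{9}$$

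If $\sigma^2>g\nu^2$, apply zero control. Otherwise choose a $c/(g\nu^2)$-net $\Theta_0\subset\Theta$ with $n$ points, where $\log n\le Cg$, and put $t=g+\log(4n)$. Let $\Lambda_k(\theta')$ be the log-likelihood of $z(0),\dots,z(k)$ under $\theta'$. The set of *surviving models* is
$$\mathcal V_k=\Big\{\theta'\in\Theta_0:\ \Lambda_j(\theta')\ge\max_{\Theta_0}\Lambda_j-2t-1\text{ for all }j\le k\Big\}.$$
The controller acts as follows.

1. For $k<k_0$, apply the probe of amplitude $\sigma$.
2. For $k\ge k_0$, apply the average of $u_{\theta'}(k)$ over $\theta'\in\mathcal V_k$.
3. If $\mathcal V_k$ is empty, or the next control would make $|u|_k^2>C_3g\nu^2$, apply zero control from then on.

The constants are fixed in the following order: $C_3$, the constant of the net, $C_1$, $C_2$.

**Theorem 2.** *Under (A1)–(A3), this controller satisfies $\mathbb P_\theta(\mathcal L_\theta>C\sigma^2)\le e^{-g}$ for every $\theta\in\Theta$.*

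*Proof.* *Step 1: a good event.* Outside an event of probability $e^{-g}$, the following hold for all $\theta'\in\Theta_0$ and all $k$:
$$\tfrac12(\Lambda_k(\theta')-\Lambda_k(\theta))+c\Psi_k\le t,\tag{10}$$
$$\big||\varphi|_k-(\mathbb E|\varphi|_k^2)^{1/2}\big|+\big||\chi|_k-L_k^{1/2}\big|\le C\sqrt g,\tag{11}$$
$$|y|_{k_0}^2\le Cg,\qquad |y|^2\le C(N+g).\tag{12}$$
To obtain (10), add the conditional Bhattacharyya distances up to time $k$ to half the log-likelihood ratio. The exponential of this sum is a martingale with mean one, so Ville's inequality and a union bound apply. Inequalities (11) and (12) are Gaussian concentration of Lipschitz functions of $y$, together with $\log(nN)\le Cg$.

We work on this event. By (12), $|u_\theta|^2\le Cg\nu^2$, which settles the case $\sigma^2>g\nu^2$. In the other case, choose $C_3$ so that $|\eta|_k^2\le(2m+2)g\nu^2$ implies $|u|_k^2\le C_3g\nu^2$.

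*Step 2: the survivors.* Let $\bar\theta$ be the net point nearest to $\theta$. The likelihood is the density of $N(P_\theta u,\Sigma_\theta)$, restricted to the leading blocks. Hence
$$|\Lambda_k(\bar\theta)-\Lambda_k(\theta)|\le C|\bar\theta-\theta|\,(N+|z|^2+|u|^2)\le1 .$$
By (10), $\bar\theta$ survives at all times, so $\mathcal V_k$ is never empty. Every $\theta'\in\mathcal V_k$ has $\Lambda_k(\theta')\ge\Lambda_k(\theta)-2t-2$. Using (10) again, we get
$$\Psi_k\le Cg\qquad(\theta'\in\mathcal V_k).\tag{13}$$

Now $\hat z_\theta-\hat z_{\theta'}=(U'-U)y+U'(P-P')u$, and $U'$ has a bounded causal inverse. Lemma 2, (12) and (13) at time $k_0$ give
$$\sigma^2D\le Cg\qquad(\theta'\in\mathcal V_{k_0}).\tag{14}$$

*Step 3: survivors recommend similar controls.* We prove $|\eta|_k^2\le(2m+2)\sigma^2$ by induction on $k$. During the probe,
$$|\eta|_{k_0-1}^2\le2m\sigma^2+4W+Cg\le(2m+1)\sigma^2$$
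if $C_2$ is large.

Let $k\ge k_0$, and assume the bound at time $k-1$. Take $k_0\le j\le k$ and $\theta'\in\mathcal V_j$. By (7) and (14), the $\eta$-terms in (5) have $|\cdot|_j$-norm at most $C\sqrt g$, with $C$ independent of $C_1$ and $C_2$. Then (13), (11) and (8) give $I_j\le Cg$.

Choose $C_1$ so that $I_j\le h$ and, by (14), $h/D\ge\sigma^2$. Since $\sigma^2>\Omega(h)$, definition (4) forces $L_j\le\Omega(h)$. By (5) and (11),
$$|u_{\theta'}-u_\theta|_j^2\le C(\Omega(h)+g).\tag{15}$$

*Step 4: counting.* For $\theta'\in\mathcal V_{k_0}$, let $j(\theta')\le k$ be the last time at which $\theta'$ survives. The sets $\mathcal V_j$ decrease. By Jensen's inequality, the controls proposed in item 2 satisfy
$$\sum_{j=k_0}^k|\eta(j)|^2\le\sum_{j=k_0}^k\frac1{\#\mathcal V_j}\sum_{\theta'\in\mathcal V_j}|u_{\theta'}(j)-u_\theta(j)|^2\le\sum_{\theta'\in\mathcal V_{k_0}}\frac{|u_{\theta'}-u_\theta|_{j(\theta')}^2}{\#\mathcal V_{j(\theta')}} .$$
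Order the models by decreasing $j(\theta')$. The denominator of the $i$-th term is then at least $i$. By (15), the sum is at most $C(\Omega(h)+g)(1+\log n)$, which is at most $\sigma^2$ for large $C_2$.

Thus $|\eta|_k^2\le(2m+2)\sigma^2$. In particular, item 3 is not triggered, and the induction is complete. ∎

Let $\mathcal Q(g)$ be the infimum of the levels $s$ for which some controller has $\mathbb P_\theta(\mathcal L_\theta>s)\le e^{-g}$ for all $\theta\in\Theta$.

**Corollary.** *Under (A1)–(A3), for $g\ge C\ell$,*
$$c\,\Omega(cg)\le\mathcal Q(g)\le C\big[g(\Omega(Cg)+g)+W\big].\tag{16}$$
*The minimax excess cost satisfies*
$$c\,\Omega(1)\le\mathcal R\le C\big[\ell(\Omega(C\ell)+\ell)+W\big].\tag{17}$$

*Proof.* The lower bounds follow from Theorem 1 with $h=cg$ and $h=1$, and from Lemma 1. The upper bound in (16) is Theorem 2.

For (17), take $g=5\ell$. Item 3 ensures $(\mathbb E\mathcal L_\theta^2)^{1/2}\le Cg\nu^2$. The exceptional event therefore contributes at most $Cg\nu^2e^{-g/2}\le C$ to the mean. ∎

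The two sides of (17) use $\Omega$ at different arguments, and we do not claim that they are always comparable. For terminal control they give the same exponent, as we now show.

## Terminal Control for LDS with Reducible PU

### *Statement of the Problem*

Let
$$J=(x(N)-\rho x_*)^TA(x(N)-\rho x_*)+\lambda\sum_{k<N}|u(k)|^2,\tag{18}$$
with $A\succeq0$, $x_*$ and $\lambda>0$ fixed, and $\rho\to\infty$. Interception corresponds to $A=H^TH$, and soft landing to $A=I$.

Let the model depend twice continuously differentiably on a parameter $\theta\in\mathbb R^p$, and let $\Theta$ be a small closed ball centered at $\theta_0$. At $\theta_0$, suppose that $R\succ0$ and that the eigenvalues $\mu_1,\dots,\mu_d$ of $F$ are simple, nonzero and inside the unit circle. Then (A1)–(A3) hold on $\Theta$. From now on, constants may depend on all these data, but not on $\rho$ or $N$.

Put
$$Y=\sum_{j\ge0}F^jGG^T(F^T)^j,\qquad \psi=(\lambda I+AY)^{-1}Ax_*,\qquad \Pi_\theta(\zeta)=H(I-\zeta F)^{-1}G .$$
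Define the vectors $\xi_i(\theta)\in\mathbb C^m$ by
$$G^T(F^T)^s\psi=\sum_i\xi_i\mu_i^s\qquad(s\ge0).$$
As shown below, $\rho$ times this expression is, up to a negligible error, the nominal control $s$ steps before the last one.

*Definition 4.* A direction $\Delta\in\mathbb R^p$ is *invisible in mode $i$* if $(\partial_\Delta\Pi)(\mu_i)\xi_i=0$ at $\theta_0$. The derivative acts on $\Pi$ only. Put $a=\max_i|\mu_i|$. Let $b$ be the largest of the numbers $|\mu_i|$ for which no $\Delta\ne0$ is invisible in all modes of modulus at least $b$. If there is no such number, put $b=0$. Finally, put
$$\alpha=\frac{\log a}{\log b}\quad(\alpha=0\text{ if }b=0),\qquad \gamma=\frac{2(1-\alpha)}{2-\alpha}.$$

We impose two conditions at $\theta_0$.

- **(T1)** $\partial_\Delta\Pi\not\equiv0$ for every $\Delta\ne0$.
- **(T2)** If $b<a$, some $\Delta$ is invisible in all modes of modulus greater than $b$ and satisfies $(\partial_\Delta\xi_i,\ \xi_i\partial_\Delta\mu_i)\ne0$ for a mode with $|\mu_i|=a$.

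The first is local identifiability. The second says that a least visible direction affects the slowest part of the control.

Let $\mathcal J$ be the set of modes of modulus at least $b$ at $\theta_0$. For $\theta\in\Theta$, define $\alpha(\theta)$ and $\gamma(\theta)$ from $a(\theta)=\max_i|\mu_i(\theta)|$ and $b(\theta)=\min_{i\in\mathcal J}|\mu_i(\theta)|$. If $b=0$, put $\alpha(\theta)=0$. Let $\bar\gamma=\max_\Theta\gamma(\theta)$. Then $\bar\gamma\to\gamma$ as the ball shrinks.

**Theorem 3.** *In this setting, assume (T1) and (T2). For a sufficiently small ball $\Theta$ there is $C_0$ such that, for large $\rho$ and $C_0\log\rho\le N\le\log^3\rho$,*
$$\mathcal R\le C\rho^{\bar\gamma}\log^4\rho,\qquad\text{and}\qquad \mathcal R\ge c\rho^{\gamma}\quad\text{if }\gamma>0 .$$
*If $b=a$ and this modulus belongs to one real pole or one conjugate pair, then $\bar\gamma=0$.*

### *Derivation of the Exponent*

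*Step 1: reduction to modes.* The noise-free optimum is $\bar u(N-1-s)=\rho G^T(F^T)^s\psi_N$, where $\psi_N$ is defined as $\psi$, with the sum in $Y$ cut at $N$ terms. Consequently
$$\bar u_\theta(N-1-s)=\rho\sum_i\xi_i\mu_i^s+\text{error},\tag{19}$$
$$[(P_{\theta'}-P_\theta)\bar u_\theta](N-s)=\rho\sum_i(\Pi_{\theta'}-\Pi_\theta)(\mu_i)\,\xi_i\,\mu_i^s+\text{error}.\tag{20}$$
Here $\mu_i$ and $\xi_i$ are taken at $\theta$. The error sequences have norm at most $C\rho\sqrt Nq^N$, which is at most $1/\rho$ for large $C_0$. Also $W\le C$ and $\ell\asymp\log\rho$.

Put $\delta=|\theta'-\theta|$. Then $D\asymp\delta^2$ by (T1), because $\partial_\Delta\Pi$ has order at most $2d$ and is determined by its first $2d$ coefficients.

The quantity $\mathbb E|(U'-U)y|_k^2+\omega_k$ is comparable to the divergence for zero control. It is therefore at most $C\|\Sigma-\Sigma'\|_F^2\le CN\delta^2$. Separating the means in (6) and (8), we obtain
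$$c|(P'-P)\bar u|_k^2\le I_k\le C|(P'-P)\bar u|_k^2+CN\delta^2,\tag{21}$$
$$|\bar u'-\bar u|_k-C\sqrt{I_k}\le\sqrt{L_k}\le|\bar u'-\bar u|_k+C\sqrt{I_k+N}.\tag{22}$$

Write $k=N-1-j$. The controls up to time $k$ are those with $s\ge j$ in (19). The measurements up to time $k$ are those with $s\ge j+1$ in (20).

*Step 2: lower bound.* Let $\gamma>0$. Take $\theta=\theta_0$ and $\theta'=\theta_0+\delta\Delta$, where $\Delta$ is a unit direction from (T2). Put $\delta=\varepsilon\rho^{-\gamma/2}$ with a small fixed $\varepsilon$, and choose $j\ge0$ with $a^j\asymp\rho^{\gamma-1}$.

In (20), the modes of modulus greater than $b$ have coefficients $O(\delta^2)$, and the others have coefficients $O(\delta)$. Hence
$$|(P'-P)\bar u|_k\le C\rho(\delta^2a^j+\delta b^j)+1/\rho,\tag{23}$$
where the term with $b$ is absent if $b=0$.

We have $\rho\delta^2a^j\asymp\varepsilon^2$. For $b>0$, the identity $1-\gamma/2+(\gamma-1)/\alpha=0$ gives $\rho\delta b^j\asymp\varepsilon$. By (21), $I_k\le1$ for small $\varepsilon$ and large $\rho$.

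For $j\le s<j+2d$, Taylor's formula in (19) gives
$$(\bar u'-\bar u)(N-1-s)=\rho\delta\sum_i\Big(\partial_\Delta\xi_i+s\,\frac{\xi_i\partial_\Delta\mu_i}{\mu_i}\Big)\mu_i^s+O(\log^2\rho).$$
The confluent Vandermonde matrix of the $\mu_i$ is invertible. So, by (T2), the first term has norm at least $c\rho\delta a^j\ge c\rho^{\gamma/2}$ over these $2d$ times.

By (22), $L_k\ge c\rho^\gamma$. Since also $1/D\ge c\rho^\gamma$, we get $\Omega(1)\ge c\rho^\gamma$. Now apply (17).

*Step 3: upper bound.* Let $h=C\ell$, and take any pair and time with $I_k\le h$. Two cases are immediate.

- If $\delta>1/\log\rho$, then $h/D\le C\log^3\rho$.
- If $j+d>C_0\log\rho$, then $|\bar u'-\bar u|_k\le C$, and (22) gives $L_k\le C\log^3\rho$.

Assume that neither case occurs, and let $b>0$. Apply (21) and the Vandermonde matrix to $s=j+1,\dots,j+d$ in (20). For every $i$ this gives
$$\rho\,|(\Pi_{\theta'}-\Pi_\theta)(\mu_i)\xi_i|\,|\mu_i|^j\le C\sqrt h .$$
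By the definition of $b$, the map $\theta'\mapsto(\Pi_{\theta'}(\mu_i)\xi_i)_{i\in\mathcal J}$ has injective derivative when $\theta=\theta'=\theta_0$. On a small ball it is therefore bi-Lipschitz, uniformly in $\theta$. Thus $\rho\delta\,b(\theta)^j\le C\sqrt h$. Writing $\alpha$ for $\alpha(\theta)$, we obtain
$$a(\theta)^j\le\big(C\sqrt h/(\rho\delta)\big)^{\alpha}.$$
For $b=0$ this inequality holds trivially.

Differentiate the sum in (19) along the segment from $\theta$ to $\theta'$. For $s\le C_0\log\rho$ we have $(a(\theta)+C\delta)^s\le Ca(\theta)^s$, and larger $s$ contribute $O(1)$. Hence
$$|\bar u'-\bar u|_k\le C\rho\delta\,a(\theta)^j\log\rho+C .$$
Together with (22), this gives
$$\min(L_k,h/D)\le C\log^3\rho+Ch\log^2\!\rho\;\min\big((\rho\delta)^{2-2\alpha},\ \delta^{-2}\big).$$
The last minimum is at most the geometric mean of its two terms with weights $1/(2-\alpha)$ and $(1-\alpha)/(2-\alpha)$. That mean equals $\rho^{\gamma(\theta)}$.

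Therefore $\Omega(h)\le C\rho^{\bar\gamma}\log^3\rho$, and (17) gives the upper bound. In the last case of the theorem, $a(\theta)=b(\theta)$ throughout a small ball, so $\bar\gamma=0$. ∎

### *Example with Unknown Gains*

Let $F=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $1>\mu_1>\dots>\mu_d>0$, and let $H=(1,\dots,1)$. Let $G$ be a column with nonzero entries, of which the first $p$ are unknown. Everything else is known. Assume that $Ax_*$ has no zero entry. This allows both interception and soft landing.

Here
$$(\partial_\Delta\Pi)(\mu_i)=\sum_{j\le p}\frac{\Delta_j}{1-\mu_i\mu_j},$$
and all minors of this Cauchy matrix are nonzero. For $p\ge2$, one direction $\Delta$ annihilates its first $p-1$ rows, and this direction has $\Delta_1\ne0$.

As $\lambda\to\infty$,
$$\xi_i=\frac{G_i(Ax_*)_i}{\lambda}+O(\lambda^{-2}),\qquad \partial_\Delta\xi_1=\frac{\Delta_1(Ax_*)_1}{\lambda}+O(\lambda^{-2}).$$
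These quantities are rational in $\lambda$, so they are nonzero for all but finitely many $\lambda$. For such $\lambda$, conditions (T1) and (T2) hold, and
$$\alpha=\frac{\log\mu_1}{\log\mu_p},\qquad \bar\gamma=\gamma .$$

One unknown gain costs at most $C\log^4\rho$. With two unknown gains, every exponent in $(0,1)$ occurs. The poles $1/2$ and $1/4$ give $\gamma=2/3$. The poles $1/2$ and $1/3$ give the irrational value $\gamma=2\log(3/2)/\log(9/2)$.

For $p\ge2$, two further conclusions follow.

- **Bayesian cost.** The choices of $\Delta,\delta,j$ in Step 2 do not depend on the center of the ball. Hence $\mathcal E_\theta+\mathcal E_{\theta+\delta\Delta}\ge c\rho^\gamma$ uniformly near $\theta_0$. Integrating over $\theta$ shows that the same two bounds hold for the optimal Bayesian excess cost, under any prior with a continuous positive density on $\Theta$. Truncated Gaussian priors are included.
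- **Study cannot be skipped.** Since $\Pi$ is affine in $\theta$, the term $\delta^2a^j$ is absent from (23). For $0<\tau<\gamma$, repeat Step 2 with $\delta=\varepsilon\rho^{-\tau/2}$ and $b^j\asymp\rho^{\tau/2-1}$. By Theorem 1, a controller with $\mathcal E_{\theta_0}\le c\rho^\tau$ has $\mathcal E_{\theta'}\ge c\rho^{(2-\tau)(1-\alpha)}$. This exponent exceeds $\gamma$.

### *Example with Unknown Transfer Function*

Let $m=l=1$, let the plant be minimal, and let the $2d$ coefficients of its transfer function be local coordinates on $\Theta$. Assume $\xi_i\ne0$ for a mode of modulus $a$.

The variations $\partial_\Delta\Pi$ are exactly the fractions $f(\zeta)/\prod_i(1-\mu_i\zeta)^2$, with $f$ a real polynomial of degree less than $2d$. The choice $f(\zeta)=\prod_i(\zeta-\mu_i)$ is invisible in every mode. It has a double pole at each point $1/\mu_i$, so $\partial_\Delta\mu_i\ne0$.

Thus $b=0$, conditions (T1) and (T2) hold, and
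$$c\rho\le\mathcal R\le C\rho\log^4\rho .$$

The six-parameter third-order family of [1, 3] has the transfer function
$$\frac{\theta_6\zeta^2+(\theta_1\theta_4+\theta_2\theta_5)\zeta+\theta_1\theta_5}{\zeta^3-\theta_3\zeta^2-\theta_2\zeta-\theta_1}.$$
It therefore falls under this example at its stable points that satisfy the conditions above. The particular plant simulated in [1] is unstable and is not covered.

### *Analysis*

Call a terminal problem simple if its minimax excess cost is polylogarithmic in $\rho$, and complex if it grows as a power. Assume the conditions of Theorem 3, with one dominant pole or conjugate pair. Then:

- The problem is simple exactly when the slowest mode alone identifies the parameters. A probe of polylogarithmic energy is then enough.
- Otherwise, some parameters become visible only in a faster mode, or in none. A faster mode rises above the noise after the slow part of the maneuver has begun, and this delay produces the exponent $\gamma$.
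- In both examples, interception and soft landing have the same exponent. The dividing line lies in the poles and the structure of the PU, and not in the type of terminal cost.

## Conclusions

For stable LDS of fixed dimension satisfying (A1)–(A3), the high-confidence minimax loss of dual control is governed by the two-model quantity (4), in the sense of (16). Formula (9) gives a rule for the probe amplitude. A single burst of $2dm$ steps suffices for every reference, weight sequence and horizon, at the additional price $W$. For nondegenerate terminal problems with a distant target and a polylogarithmic horizon, this yields an explicit exponent and a criterion separating simple from complex problems.

The logarithmic factors are not claimed to be sharp. The controller runs a bank of filters whose size is polynomial in $N+|r|$ for $g\asymp\ell$, but exponential in the number of parameters. Exact constants, and terminal control of unstable plants, are not treated here.
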